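\documentclass[10pt,twoside,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Xs}{\mathcal{X}^{\star}}
\newcommand{\dist}{\mathrm{d}_{\mathcal{X}^{\star}}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dmin}{d_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Exact asynchronous updates converge to a point for the
disk relaxation of planar sensor network localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the asynchronous method of Soares, Xavier and Gomes for the
disk relaxation of range-based localization. Its exact version, in
which the active sensor solves its local problem to optimality, was
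known to approach the set of minimizers, but not to settle at one of
them. We prove that it does settle in planar networks, when ties are
broken in favor of the nearest local minimizer. The iterates converge
almost surely to a single minimizer, at a polynomial rate in
expectation, for all range measurements and without a proximal term.
The theorem also covers proximal weights that vanish arbitrarily fast,
warm-started inner solvers of any length, and nonuniform, Markovian or
cyclic activation of the exact update. The proof shows that a sensor
can take a long step only when it is nearly aligned with two neighbors,
and controls those steps by a maximum principle.
\end{abstract}

\section{Introduction}

A sensor reading is of little use without the place where it was taken.
In a large network the sensors must work out these places themselves,
from distances to their neighbors and often without a common clock.
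Convex relaxations suit this task because they need no good initial
guess. Their solutions are often not unique, however, since a sensor
whose ranges were overestimated has room to move at no cost. An
algorithm may then drive the cost to its minimum while its position
estimates wander forever. We ask when the estimates themselves come to
rest.

\subsection{Problem statement}

The network has sensors $\mathcal V=\{1,\dots,n\}$ and a finite set
$\mathcal A$ of anchors, and we call both \emph{nodes}. Node $i$ has
position $x_i\in\reals^p$. Anchor positions are given constants, and
$x=(x_i)_{i\in\mathcal V}$ is the unknown. Each edge $e=i\sim j$ in the
set $\mathcal E$ joins a sensor to another node and carries a range
measurement $d_e=d_{ij}\ge0$. The set $N_i$ contains all neighbors of
sensor $i$, anchors included.

Under Gaussian noise of constant variance, maximum likelihood estimation
minimizes $\frac12\sum_{i\sim j}(\|x_i-x_j\|-d_{ij})^2$. Soares, Xavier
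and Gomes~\cite{SXG} replace this cost by a convex underestimator
$\hat f$, recalled in Section~\ref{sec:relax}. In their asynchronous
method, a randomly chosen sensor minimizes $\hat f$ over its own
position. They prove that the distance from the iterates to the set of
minimizers tends to zero almost surely~\cite[Th.~2]{SXG}. They obtain
convergence to a \emph{point} only when the minimization is replaced by
one gradient step and sensors are chosen uniformly~\cite[Th.~3]{SXG}.
For the exact update they identify ties as the obstacle. They suggest a
proximal term, report that it slows the method considerably, and leave
convergence open. Our problem is to prove convergence to a point for the
exact update itself.

\subsection{Contributions}

We solve this problem for planar networks (Theorem~\ref{th:main}). It
suffices that the active sensor choose the local minimizer nearest to
its current estimate. We assume nothing about the ranges, the rigidity
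of the network, or the uniqueness of local or global minimizers.

The theorem applies to every update that decreases the cost as a
gradient step does and moves the sensor by at most a constant times its
distance to the local solution set. In the plane it therefore
contains~\cite[Th.~3]{SXG}, and it covers proximal terms with any
bounded weights. It also gives an iteration complexity for the
positions, whereas~\cite[Prop.~4]{SXG} concerns the cost.

For $p\ge3$ our answer is partial. We obtain the same conclusion outside
an explicitly described null set of ranges
(Proposition~\ref{prop:generic}), and we do not decide what happens on
that set.

\subsection{Related work}

\subsubsection*{Localization methods}
The cost $\hat f$ also appears in~\cite{Gholami}, where it is minimized
by sequential projections. Soares and Gomes~\cite{STRONG} treat a robust
version and prove that an asynchronous method approaches the optimal
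cost with probability one. For a related second-order cone relaxation,
Tseng~\cite{Tseng} characterizes the sensors that have the same position
in all solutions. Our Lemma~\ref{lem:slack} is an analogue of that
result for $\hat f$.

\subsubsection*{Gradient and proximal updates}
Almost sure convergence of random block gradient iterations to a point
follows from stochastic Fej\'er monotonicity~\cite{CP,SV}. A second
approach uses \L{}ojasiewicz-type inequalities~\cite{ABS,XuYin}. Yang,
Jiang, Liu and Yue~\cite{YJLY} recently developed it for a broad class
of randomized algorithms, with rates for the iterates. Their class
includes proximal updates with a fixed positive weight. This approach
needs the decrease in cost to dominate a multiple of the squared step
length. Exact updates of $\hat f$ do not have that property
(Section~\ref{sec:long}).

\subsubsection*{Exact updates}
Convergence of exact block minimization to a point is known under
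blockwise strong convexity and a \L{}ojasiewicz-type
inequality~\cite{XuYin}, and for suitable compositions of a strictly
convex function with an affine map~\cite{LuoTseng}. Neither applies to
$\hat f$, whose restriction to a block can vanish on an open set. Werner
and Pr\r{u}\v{s}a~\cite{WP} study a tie-breaking rule and prove
convergence to a set. No result for all smooth convex functions is
possible: Bolte and Pauwels~\cite{BP} construct one, in two variables,
on which exact coordinate minimization fails to converge although the
partial minimizers are unique.

\subsubsection*{Tools}
Lemma~\ref{lem:tail} is a standard \L{}ojasiewicz argument in the spirit
of~\cite{ABS,YJLY}. The use of a strictly feasible point to obtain error
bounds follows Robinson~\cite{Robinson}, and weighted maximum norms are
classical for asynchronous iterations~\cite{CM,BT}. The new ingredients
are the description of long steps in Lemma~\ref{lem:local} and the
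displacement bound in Lemma~\ref{lem:stab}.

\section{Convex relaxation}
\label{sec:relax}

Orient each edge $e=i\sim j$ arbitrarily, and define its vector and its
\emph{residual} by
\[
 z_e(x)=x_i-x_j,\qquad
 \rho_e(x)=\rho_{ij}(x)=\bigl(\|z_e(x)\|-d_e\bigr)_+ ,
\]
where $t_+=\max\{t,0\}$. The residual is the distance from $z_e(x)$ to
the disk of radius $d_e$ about the origin. The disk relaxation
of~\cite{SXG} is
\begin{equation}
 \label{eq:relax}
 \operatorname*{minimize}_x\quad
 \hat f(x)=\frac12\sum_{e\in\mathcal E}\rho_e(x)^2 .
\end{equation}
We write $\hat f^\star$ for its optimal value, $\Xs$ for its set of
minimizers, and $\dist(x)$ for the distance from $x$ to $\Xs$.

A node is \emph{pinned} if it has the same position in all minimizers,
so anchors are pinned. The remaining sensors are \emph{free}. A free
sensor is \emph{loose} if all its ranges are positive. Pinned sensors
converge as soon as the iterates approach $\Xs$, and a sensor with a
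zero range has a strongly convex local problem. The difficulty lies with
the loose sensors.

\section{Distributed sensor network localization}

\subsection{Gradient and local problems}

The function $\hat f$ is convex and differentiable, and its gradient is
Lipschitz continuous~\cite[Sec.~III-A]{SXG}. Fix a Lipschitz constant
$L$. The block of the gradient that belongs to sensor $i$ is
\begin{equation}
 \label{eq:grad}
 \nabla_i\hat f(x)=\sum_{j\in N_i:\ \rho_{ij}(x)>0}
 \rho_{ij}(x)\,\frac{x_i-x_j}{\|x_i-x_j\|}.
\end{equation}
With the other positions held fixed, sensor $i$ sees the local
cost\footnote{The local problem displayed in~\cite[Sec.~III-C]{SXG}
weights the terms between sensors by $1/4$. We use the restriction of
$\hat f$ to one block, as do Algorithm~2 of~\cite{SXG} and its
convergence proof.}
\[
 \phi_i^x(y)=\frac12\sum_{j\in N_i}\bigl(\|y-x_j\|-d_{ij}\bigr)_+^2 .
\]
When $N_i\ne\emptyset$, its minimizers form a nonempty compact convex
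set. Let $\pi_i(x)$ be the point of this set nearest to $x_i$, and put
\[
 \delta_i(x)=\|x_i-\pi_i(x)\|,\qquad
 r_i(x)=\Bigl(\sum_{j\in N_i}\rho_{ij}(x)^2\Bigr)^{1/2}.
\]
If the disks of radius $d_{ij}$ about the neighbors have a common point,
then $\pi_i(x)$ is the projection of $x_i$ onto their intersection.

\subsection{Asynchronous method}

Let $\xi_k\in\mathcal V$ be the sensor that is active at step $k$.
Algorithm~\ref{alg:exact} is the exact method of~\cite{SXG} with a
definite choice among local minimizers.

\begin{algorithm}[h]
\caption{Exact asynchronous method with nearest-point selection}
\label{alg:exact}
\begin{algorithmic}[1]
\STATE choose any $x(0)$;
\FOR{$k=1,2,\dots$}
\STATE sensor $i=\xi_k$ sets $x_i(k)=\pi_i(x(k-1))$ and sends it to its
neighbors;
\STATE every other sensor keeps its estimate;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Our analysis applies to a larger class. Fix $\mu>0$ and $K\ge1$. An
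update $x\to x^+$ that changes only $x_i$ is \emph{admissible} if
\begin{align}
 \hat f(x^+)&\le\hat f(x)-\mu\|\nabla_i\hat f(x)\|^2,
 \tag{A1}\label{A1}\\
 \|x^+-x\|&\le K\delta_i(x).\tag{A2}\label{A2}
\end{align}
It \emph{does not overshoot} if
\begin{equation}
 \nabla_i\hat f(x^+)^\top(x_i-x_i^+)\ge0.\tag{A3}\label{A3}
\end{equation}
Appendix~\ref{app:rules} verifies that the following updates are
admissible, and that the first three do not overshoot.
\begin{enumerate}
\item \emph{Exact update.} Take $x_i^+=\pi_i(x)$, or any other minimizer
of $\phi_i^x$ that satisfies~\eqref{A2}.
\item \emph{Proximal update.} Minimize
$\phi_i^x(y)+\frac c2\|y-x_i\|^2$. The weight $c$ may be chosen anew at
each step from a fixed interval $(0,\bar c]$.
\item \emph{Gradient update.} Take
$x_i^+=x_i-\nabla_i\hat f(x)/L$.
\item \emph{Warm-started inner solver.} Run the Nesterov iteration
of~\cite[Alg.~3]{SXG} on $\phi_i^x$, starting from $x_i$ rather than a
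random point. Stop after any positive number of iterations and return an
iterate of least cost.
\end{enumerate}
The choice among these rules may vary with the sensor and with time.

\section{Theoretical analysis}
\label{sec:theory}

We make one assumption on the network and one on the execution.

\begin{assumption}
\label{as:graph}
Every sensor is joined to an anchor by a path.
\end{assumption}

Since $\|z_e(x)\|\le d_e+(2\hat f(x))^{1/2}$, the sublevel sets of
$\hat f$ are then compact, and $\Xs$ is nonempty.

\begin{assumption}
\label{as:run}
The point $x(0)$ is fixed, $(\xi_k,x(k))$ is adapted to a filtration
$(\mathcal F_k)$, and all updates are admissible. There are an integer
$B\ge1$ and a number $q>0$ such that
\[
 \prob\bigl(i\in\{\xi_{k+1},\dots,\xi_{k+B}\}\mid\mathcal F_k\bigr)\ge q
 \qquad\text{for all } i\in\mathcal V,\ k\ge0 .
\]
If $B>1$, the updates do not overshoot.
\end{assumption}

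Independent activation with fixed positive probabilities, as
in~\cite{SXG}, is covered with $B=1$. Larger $B$ covers cyclic orders,
random permutations and irreducible Markov chains. A random starting
point is handled by conditioning on it.

\subsection{Planar networks: convergence guarantees and iteration
complexity}

The following theorem is our main result. It is proved in
Appendix~\ref{app:proofs} from the lemmas of Appendix~\ref{app:lemmas}.

\begin{theorem}[Almost sure convergence to a point]
\label{th:main}
Let $p=2$ and let Assumptions~\ref{as:graph} and~\ref{as:run} hold. For
all anchor positions and all ranges $d_e\ge0$, there is a random point
$x^\infty\in\Xs$ such that $x(k)\to x^\infty$ almost surely. Moreover,
\begin{equation}
 \label{eq:rate}
 \expect\Bigl[\,\sup_{l\ge k}\|x(l)-x^\infty\|\Bigr]\le Ck^{-\gamma}
 \qquad(k\ge1),
\end{equation}
where $C,\gamma>0$ depend only on the network data, $x(0)$, $\mu$, $K$,
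$B$ and $q$. In particular, this holds for Algorithm~\ref{alg:exact}.
\end{theorem}

The proof does not bound the total length of the trajectory. We first
show that the residuals $r_i$ of the loose sensors are summable in time.
This controls the steps whose length is comparable to $r_i$. An exact
step can be as long as $\sqrt{r_i}$, and square roots of a summable
sequence need not be summable. In the plane, however, a long step is
possible only when the sensor lies near a fixed weighted average of two
neighbors on opposite sides of it. Its \emph{position} is then
controlled by theirs, however many long steps it has taken. A maximum
principle prevents a group of sensors from carrying one another away in
this manner.

\begin{proposition}[Iteration complexity for the positions]
In the setting of Theorem~\ref{th:main}, let $\epsilon>0$,
$\eta\in(0,1)$ and $k\ge(C/(\epsilon\eta))^{1/\gamma}$. With probability
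at least $1-\eta$, all iterates from step $k$ on lie within $\epsilon$
of $x^\infty$.
\end{proposition}

\begin{proof}
Apply Markov's inequality to~\eqref{eq:rate}.
\end{proof}

\subsection{Higher dimensions}

Call an edge $e$ \emph{critical} if $\|z_e(x)\|=d_e$ for every
$x\in\Xs$. Such edges arise naturally with exact ranges: then
$\hat f^\star=0$, and every edge between two pinned nodes is critical.
Theorem~\ref{th:main} allows them. In their absence, the usual argument
from strict complementarity to quadratic growth gives the following
complement.

\begin{proposition}
\label{prop:generic}
Let $p$ be arbitrary and let Assumptions~\ref{as:graph}
and~\ref{as:run} hold. If no edge is critical, the conclusions of
Theorem~\ref{th:main} hold. For a fixed graph and fixed anchors, the
range vectors with a critical edge have Lebesgue measure zero.
\end{proposition}

\section{Examples}

\subsection{Long steps with little decrease}
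\label{sec:long}

Take one sensor, two anchors at $(\pm1,0)$, and both ranges equal to
$1$. At $x=(0,t)$ with $0<t\le1$,
\[
 \hat f(x)=\bigl(\sqrt{1+t^2}-1\bigr)^2\le t^4/4,\qquad
 \|\nabla\hat f(x)\|\le t^3 .
\]
The exact update moves the sensor by $t$, to the origin. As $t\to0$, the
decrease is negligible compared with the squared step, and the gradient
is negligible compared with the step. Thus the descent hypotheses
of~\cite{ABS,YJLY} do not hold with uniform constants.

On the same network, gradient updates with $L=2$ give
$t_k\ge t_{k+1}\ge t_k-t_k^3/2$. Hence $t_{k+1}^{-2}\le t_k^{-2}+3$ and
$t_k\ge(t_0^{-2}+3k)^{-1/2}$. For admissible updates in general,
\eqref{eq:rate} therefore cannot be replaced by a geometric rate.

\subsection{Ties must be controlled}

One might hope to replace~\eqref{A2} by the weaker rule that a sensor
stays where it is whenever it is already locally optimal. This does not
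suffice.

Take anchors $a=(0,0)$ and $a'=(3,0)$ and three sensors. The edges
$a\sim1$, $1\sim2$ and $2\sim a'$ have range $0$, and the edge $1\sim3$
has range $1$. With $o=(1,0)$, the minimizers are given by $x_1=o$,
$x_2=(2,0)$ and $\|x_3-o\|\le1$. Start from $x_1=x_2=(0,0)$ and
$x_3=(-1,0)$, and use exact updates with independent uniform activation.
Only sensor~3 faces ties. It stays if $\|x_3-x_1\|\le1$. Otherwise it
moves to a point farthest from its current position among
\[
 x_1+u,\qquad u\in\{(-1,0),(0,1),(0,-1)\},\quad u^\top(x_1-o)\ge0 .
\]

Sensor~2 moves to $(x_1+a')/2$ and, by~\eqref{eq:grad}, sensor~1 moves
to a convex combination of $x_2/2$ and $x_3$. By induction, the first
coordinates of $x_1$, $x_2$ and $x_3$ stay strictly below $1$, $2$ and
$1$, respectively. So $u=(-1,0)$ and at least one vertical $u$ are
always allowed, and every move of sensor~3 has length at least
$1/\sqrt2$. After each move,
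\[
 \|x_3-o\|^2=1+2u^\top(x_1-o)+\|x_1-o\|^2>1,
\]
and $\|x_3-o\|>1$ also holds initially. Since $\dist(x(k))\to0$ almost
surely~\cite[Th.~2]{SXG}, sensor~3 moves infinitely often. The iterates
almost surely fail to converge.

\section{Concluding remarks}

In a planar network the exact asynchronous method needs no
regularization. Selecting the nearest local minimizer makes every
position estimate converge, and under the random activation
of~\cite{SXG} so does warm-starting the inner solver. Neither choice
requires additional communication.

Two questions remain. First, $\gamma$ comes from a \L{}ojasiewicz
inequality and our constant $C$ is large, so~\eqref{eq:rate} should not
be read as a prediction of practical speed. Second, we do not know
whether Theorem~\ref{th:main} holds for $p\ge3$ in the presence of
critical edges. The dimension enters only in the second part of
Lemma~\ref{lem:local}. In space, a long step can also be caused by three
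nearly coplanar edges, and the ranges do not determine the corresponding
averaging weights.

\appendices

\section{Admissible updates}
\label{app:rules}

Write $\phi=\phi_i^x$, $\pi=\pi_i(x)$, $\delta=\delta_i(x)$ and
$g=\nabla\phi(x_i)=\nabla_i\hat f(x)$.

The gradient update decreases the cost by at least $\|g\|^2/(2L)$.
It satisfies~\eqref{A2} with $K=1$ because
$\|g\|=\|g-\nabla\phi(\pi)\|\le L\delta$. It satisfies~\eqref{A3}
because $\|\nabla\phi(x_i^+)-g\|\le\|g\|$.

An exact update decreases the cost at least as much. It
satisfies~\eqref{A2} by definition, and~\eqref{A3} because
$\nabla\phi(x_i^+)=0$.

For the proximal update, comparison with the point $x_i-g/(L+c)$
gives~\eqref{A1} with $\mu=1/(2L+2\bar c)$. Comparison with $\pi$
gives~\eqref{A2} with $K=1$. The optimality condition
$\nabla\phi(x_i^+)=c(x_i-x_i^+)$ gives~\eqref{A3}.

The inner solver starts from $y_0=y_{-1}=x_i$ and computes
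\[
 w_l=y_{l-1}+\frac{l-2}{l+1}(y_{l-1}-y_{l-2}),\qquad
 y_l=w_l-\frac1L\nabla\phi(w_l).
\]
Its first iterate is the gradient update, so its best iterate
satisfies~\eqref{A1}. For~\eqref{A2} we recall the standard
estimate~\cite{FISTA}. Put $\theta_l=2/(l+1)$, $v_0=x_i$ and
$v_l=y_{l-1}+(y_l-y_{l-1})/\theta_l$, so that
$w_l=(1-\theta_l)y_{l-1}+\theta_lv_{l-1}$. For every $u$,
\[
 \phi(y_l)\le\phi(u)+\tfrac L2\bigl(\|w_l-u\|^2-\|y_l-u\|^2\bigr).
\]
Take $u=(1-\theta_l)y_{l-1}+\theta_l\pi$ and use convexity. Since
$\theta_1=1$ and $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$, the
resulting inequalities telescope to
\[
 \frac{2(\phi(y_l)-\phi(\pi))}{L\theta_l^2}+\|v_l-\pi\|^2\le\delta^2 .
\]
Each $y_l$ is a convex combination of $v_1,\dots,v_l$. Thus
$\|y_l-\pi\|\le\delta$, and~\eqref{A2} holds with $K=2$.

\section{Auxiliary Lemmas}
\label{app:lemmas}

Assumption~\ref{as:graph} holds throughout. By~\eqref{A1}, the iterates
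stay in the compact set
$\mathcal S=\{x:\hat f(x)\le\hat f(x(0))\}$. Fix $M>0$ such that
$\|x_i\|\le M$ for all $x\in\mathcal S$ and all nodes $i$. Put
$G=\hat f-\hat f^\star$, and let $\dmax$ be the largest range. The
letter $C$ denotes deterministic constants that may change from line to
line and depend only on the quantities listed in Theorem~\ref{th:main}.

\begin{lemma}[A minimizer with slack]
\label{lem:slack}
Each residual $\rho_e$ is constant on $\Xs$. There is $\bar x\in\Xs$
such that every edge $e$ with a free endpoint satisfies one of the
following:
\begin{enumerate}
\item $\|z_e(\bar x)\|<d_e$;
\item $d_e=0$, $z_e(\bar x)=0$, and both endpoints are free.
\end{enumerate}
\end{lemma}

\begin{proof}
The residuals are convex and nonnegative, and $t\mapsto t^2$ is
increasing and strictly convex on $[0,\infty)$. If a residual differed
at two minimizers, their midpoint would have a smaller cost. This proves
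the first claim.

Suppose there are free sensors, since otherwise the second claim is
empty. Let $e$ join a free sensor to a pinned node. Then $z_e$ is not
constant on $\Xs$. If $\|z_e\|\ge d_e$ held on all of $\Xs$, then
$\|z_e\|=d_e+\rho_e$ would be constant there. The convex set $z_e(\Xs)$
would lie in a sphere and be a single point, a contradiction. Hence
$\|z_e\|<d_e$ at some minimizer, and $\|z_e\|\le d_e$ at all of them by
the first claim. Averaging one such minimizer for each of these edges
gives $x'\in\Xs$ at which they all satisfy $\|z_e(x')\|<d_e$.

Obtain $\bar x$ from $x'$ by multiplying the positions of all free
sensors by $1-t$, where $t\in(0,1)$ is small enough to preserve these
strict inequalities. Edges between free sensors shrink by the factor
$1-t$, and edges between pinned nodes do not change. No residual
increases, so $\bar x\in\Xs$. A positive residual between two free
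sensors would strictly decrease, which is impossible. Such edges
therefore satisfy $\|z_e(\bar x)\|\le(1-t)d_e$.
\end{proof}

\begin{lemma}[Residuals of loose sensors]
\label{lem:res}
There is $C_0$ such that $r_i(x)\le C_0\|\nabla\hat f(x)\|$ for every
loose sensor $i$ and every $x\in\mathcal S$.
\end{lemma}

\begin{proof}
Assume there is a loose sensor. Let $\mathcal E_+$ be the set of edges
with a free endpoint and positive range. It contains all edges at loose
sensors. With $\bar x$ from Lemma~\ref{lem:slack}, put
$s=\min_{e\in\mathcal E_+}(d_e-\|z_e(\bar x)\|)>0$.

Suppose first that $\|x_j-\bar x_j\|<s/2$ for all pinned sensors $j$.
Let $x'$ agree with $\bar x$ at the free sensors and with $x$ at the
pinned ones. Then $\|z_e(x')\|\le d_e-s/2$ for $e\in\mathcal E_+$. For
every other edge, $z_e(x')$ is either $z_e(x)$ or $0$.
By~\eqref{eq:grad} and the Cauchy--Schwarz inequality,
\[
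 \nabla\hat f(x)^\top(x-x')
 \ge\sum_{e\in\mathcal E}\rho_e(x)\bigl(\|z_e(x)\|-\|z_e(x')\|\bigr)
 \ge\frac s2\sum_{e\in\mathcal E_+}\rho_e(x)\ge\frac s2\,r_i(x).
\]
Since $\|x-x'\|\le2M\sqrt n$, the claim follows in this case.

The remaining points of $\mathcal S$ form a compact set that contains no
minimizer. On it, $\|\nabla\hat f\|$ is bounded away from zero and $r_i$
is bounded.
\end{proof}

\begin{lemma}[Summable gradients]
\label{lem:tail}
Let Assumption~\ref{as:run} hold, and put
\[
 g_k=\|\nabla\hat f(x(k))\|,\qquad R_k=\sum_{l\ge k}g_l,\qquad
 U_k=\sup_{l\ge k}\dist(x(l)),\qquad E_k=\expect\,G(x(k)).
\]
Then
\begin{equation}
 \label{eq:descent}
 \expect\,g_k^2\le C(E_k-E_{k+B})\qquad(k\ge0),
\end{equation}
and there is $\beta>0$ such that
$\expect R_k+\expect U_k\le Ck^{-\beta}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Let $\Delta_l=\hat f(x(l))-\hat f(x(l+1))\ge0$. Convexity and
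$L$-smoothness give~\cite[Th.~2.1.5]{Nesterov}
\[
 \hat f(x)\ge\hat f(x^+)+\nabla\hat f(x^+)^\top(x-x^+)
 +\frac1{2L}\|\nabla\hat f(x)-\nabla\hat f(x^+)\|^2 .
\]
If $B>1$, then~\eqref{A3} shows that the gradient changes by at most
$\sqrt{2L\Delta_l}$ from $x(l)$ to $x(l+1)$. Suppose that $\xi_{l+1}=i$
for some $l$ with $k\le l<k+B$. By~\eqref{A1},
\[
 \|\nabla_i\hat f(x(k))\|
 \le\sqrt{\Delta_l/\mu}+\sum_{t=k}^{l-1}\sqrt{2L\Delta_t}
 \le\Bigl((\mu^{-1}+2LB)\sum_{t=k}^{k+B-1}\Delta_t\Bigr)^{1/2}.
\]
For $B=1$ the middle sum is empty, so~\eqref{A3} is not needed. Given
$\mathcal F_k$, such an $l$ exists with probability at least $q$.
Squaring, taking expectations and summing over $i$
proves~\eqref{eq:descent} with $C=n(\mu^{-1}+2LB)/q$.

We use the \L{}ojasiewicz inequality in the following
form~\cite[Cor.~2.6.7]{BCR}. If $u$ and $v$ are continuous semialgebraic
functions on a compact semialgebraic set, and $v$ vanishes wherever $u$
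does, then $|v|^N\le C|u|$ for some $C$ and some positive integer $N$.
Applied on $\mathcal S$, it gives
\begin{equation}
 \label{eq:loj}
 \dist(x)^N\le C\,G(x).
\end{equation}
We may take $N\ge3$, because $\dist$ is bounded on $\mathcal S$.
Convexity gives $G\le\|\nabla\hat f\|\,\dist$. Hence
$G^{1+\sigma}\le C\|\nabla\hat f\|^2$ on $\mathcal S$, where
$\sigma=1-2/N\in(0,1)$. By Jensen's inequality and~\eqref{eq:descent},
$E_k^{1+\sigma}\le C(E_k-E_{k+B})$. As long as $E_{k+B}>0$, convexity of
$t^{-\sigma}$ yields
\[
 E_{k+B}^{-\sigma}-E_k^{-\sigma}
 \ge\sigma E_k^{-1-\sigma}(E_k-E_{k+B})\ge\sigma/C .
\]
The sequence $E_k$ is nonincreasing, so $E_k\le Ck^{-1/\sigma}$. Put
$\beta=1/(N-2)$, so that $1/\sigma=1+2\beta=N\beta$.

Summing~\eqref{eq:descent} gives
$\sum_{l\ge k}\expect g_l^2\le CBE_k$. By the Cauchy--Schwarz
inequality,
\[
 \expect\sum_{l=k}^{2k-1}g_l\le(CkE_k)^{1/2}\le Ck^{-\beta}.
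\]
Adding these bounds for $k,2k,4k,\dots$ gives
$\expect R_k\le Ck^{-\beta}$. Finally, \eqref{eq:loj} and monotonicity
of the cost give $U_k\le CG(x(k))^{1/N}$. Hence
$\expect U_k\le CE_k^{1/N}\le Ck^{-\beta}$.
\end{proof}

We turn to the geometry of one update. A \emph{triple} $\tau=(i,j,h)$
consists of a loose sensor $i$ and two distinct neighbors $j,h\in N_i$.
Its weight and its \emph{defect} are
\[
 \alpha_\tau=\frac{d_{ih}}{d_{ij}+d_{ih}},\qquad
 \Gamma_\tau(x)=\|x_i-\alpha_\tau x_j-(1-\alpha_\tau)x_h\|
 +\bigl|\,\|x_i-x_j\|-d_{ij}\bigr| .
\]
The defect vanishes when $x_i$ lies on the segment from $x_j$ to $x_h$
at the measured distances from both. By the triangle inequality,
\begin{equation}
 \label{eq:lip}
 |\Gamma_\tau(x)-\Gamma_\tau(x')|\le4\max_{m\in\mathcal V}\|x_m-x'_m\| .
\end{equation}

\begin{lemma}[Long steps force alignment]
\label{lem:local}
Let $i$ be a loose sensor, let $x$ be arbitrary, and write
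$\delta=\delta_i(x)$ and $r=r_i(x)$.
\begin{enumerate}
\item In every dimension, $\delta^2\le2\dmax r+r^2$.
\item If $p=2$ and $\delta>4r$, there is a triple $\tau=(i,j,h)$ with
\[
 \Gamma_\tau(x)\le2\delta+2r+12\,\dmax\,r/\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\delta>0$. Put $y=\pi_i(x)$, $v=(x_i-y)/\delta$ and
\[
 J=\{j\in N_i:\|y-x_j\|\ge d_{ij}\},\qquad
 \nu_j=\frac{y-x_j}{\|y-x_j\|}\quad(j\in J).
\]
These unit vectors are defined because $d_{ij}>0$. We claim that there
are weights $\lambda_j\ge0$ with sum $1$ and a number $\zeta\ge0$ such
that
\begin{equation}
 \label{eq:cone}
 \sum_{j\in J}\lambda_j\nu_j=\zeta v .
\end{equation}
If $\phi_i^x(y)>0$, normalizing the equation $\nabla\phi_i^x(y)=0$
gives~\eqref{eq:cone} with $\zeta=0$. If $\phi_i^x(y)=0$, then $y$ is
the projection of $x_i\ne y$ onto the intersection of the disks, so
$J\ne\emptyset$. Suppose that the convex hull of the $\nu_j$ missed the
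ray $\{\zeta v:\zeta\ge0\}$. Separation would give a vector $u$ with
$u^\top\nu_j<0$ for all $j\in J$ and $u^\top v\ge0$. After adding a
small positive multiple of $v$ to $u$, we could assume $u^\top v>0$. For
small $t>0$, the point $y+tu$ would lie in every disk and be closer to
$x_i$ than $y$ is. This contradiction proves~\eqref{eq:cone}.

\emph{Part 1.} Put $s_j=\nu_j^\top v$. By~\eqref{eq:cone}, some $j\in J$
has $s_j\ge0$. For this $j$,
\[
 (d_{ij}+r)^2\ge\|x_i-x_j\|^2
 =\|y-x_j\|^2+2\delta s_j\|y-x_j\|+\delta^2\ge d_{ij}^2+\delta^2 .
\]

\emph{Part 2.} Put $\eta=r/\delta<1/4$. For every $j\in J$,
\[
 d_{ij}+r\ge\nu_j^\top(x_i-x_j)=\delta s_j+\|y-x_j\|
 \ge\delta s_j+d_{ij},
\]
so $s_j\le\eta$. Since $\sum_j\lambda_js_j=\zeta\ge0$,
\begin{equation}
 \label{eq:small}
 \sum_j\lambda_j|s_j|
 =2\sum_j\lambda_j(s_j)_+-\zeta\le2\eta .
\end{equation}
Let $v^\perp$ be a unit vector orthogonal to $v$, and put
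$t_j=\nu_j^\top v^\perp$. Because $p=2$, we have $s_j^2+t_j^2=1$ and
hence $|t_j|\ge1-|s_j|$. Thus $\sum_j\lambda_j|t_j|\ge1/2$, while
$\sum_j\lambda_jt_j=0$ by~\eqref{eq:cone}. As $|t_j|\le1$, each of the
sets $\{j:t_j>0\}$ and $\{j:t_j<0\}$ has total weight at least $1/4$.
By~\eqref{eq:small}, there are $j,h\in J$ with
\[
 t_j>0>t_h,\qquad |s_j|\le8\eta,\qquad |s_h|\le8\eta .
\]
Now $\|\nu_j-v^\perp\|^2=2(1-t_j)\le2(1-t_j^2)=2s_j^2$, and likewise
$\|\nu_h+v^\perp\|^2\le2s_h^2$. Therefore
$\|\nu_j+\nu_h\|\le16\sqrt2\,\eta\le24\eta$.

Write $y-x_j=(d_{ij}+\rho'_j)\nu_j$ and $y-x_h=(d_{ih}+\rho'_h)\nu_h$.
Since $\phi_i^x(y)\le\phi_i^x(x_i)=r^2/2$, both $\rho'_j$ and $\rho'_h$
lie in $[0,r]$. Let $\tau=(i,j,h)$ and $\alpha=\alpha_\tau$. Then
$\alpha d_{ij}=(1-\alpha)d_{ih}\le\dmax/2$, so
\[
 \|y-\alpha x_j-(1-\alpha)x_h\|
 \le\frac{\dmax}2\|\nu_j+\nu_h\|+r\le12\,\dmax\eta+r .
\]
Also $\bigl|\,\|y-x_j\|-d_{ij}\bigr|\le r$. Replacing $y$ by $x_i$
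changes each of these two quantities by at most $\delta$.
\end{proof}

The next lemma is deterministic and places no condition on the order of
activation.

\begin{lemma}[Displacement bound]
\label{lem:stab}
Let $p=2$. There is a constant $C_1$ with the following property. Let
$(x(l))_{l\ge k}$ be a sequence in $\mathcal S$ in which each step
$x(l)\to x(l+1)$ moves only sensor $\xi_{l+1}$ and
satisfies~\eqref{A2}. Suppose that, for some $\epsilon\ge0$,
\begin{enumerate}
\item[(a)] $\|x_i(l)-x_i(k)\|\le\epsilon$ for all $l\ge k$ and all nodes
$i$ that are not loose;
\item[(b)] $\sum_{l\ge k:\ \xi_{l+1}\text{ loose}}
r_{\xi_{l+1}}(x(l))\le\epsilon^2$.
\end{enumerate}
Then $\|x(l)-x(k)\|\le C_1\epsilon$ for all $l\ge k$.
\end{lemma}

\begin{proof}
We may assume that there is a loose sensor. Let $\dmin$ be the smallest
positive range and $T$ the number of triples. Define
\begin{gather*}
 A=2K\sqrt{2\dmax+1}+12\dmax+1,\qquad
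 \kappa=\frac{\dmin^3}{16\dmax},\qquad W=1+M^2,\\
 H=A\max\{1,4/\kappa\},\qquad \Lambda=A+4HW,\\
 \theta_0=\min\Bigl\{\frac{\dmin}2,\frac\kappa{2M}\Bigr\},\qquad
 \epsilon_0=\min\Bigl\{\frac14,\theta_0\Lambda^{-T}\Bigr\}.
\end{gather*}
If $\epsilon>\epsilon_0$, then
$\|x(l)-x(k)\|\le2M\sqrt n\,\epsilon/\epsilon_0$. The case $\epsilon=0$
follows by a limit. So let $0<\epsilon\le\epsilon_0$. Write $b=x(k)$ and
$u_i(l)=x_i(l)-b_i$ for every node $i$.

\emph{Step 1: short and long steps.} Consider a step of a loose sensor
$i$ from $x(l)$, with $\delta=\delta_i(x(l))$ and $r=r_i(x(l))$. Call it
\emph{short} if $\delta\le r/\epsilon$ and \emph{long} otherwise. We
have three bounds:
\begin{enumerate}
\item[(i)] all short steps together have length at most $A\epsilon$;
\item[(ii)] every step of a loose sensor has length at most $A\epsilon$;
\item[(iii)] if sensor $i$ takes a long step from $x(l)$, then
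$\Gamma_\tau(x(l))\le A\epsilon$ for some triple $\tau=(i,j,h)$.
\end{enumerate}
Bound (i) follows from~\eqref{A2} and (b). By (b) we also have
$r\le\epsilon^2$, so Lemma~\ref{lem:local} gives
$\delta\le\sqrt{2\dmax+1}\,\epsilon$, and (ii) follows. A long step has
$r/\delta<\epsilon\le1/4$, so the second part of Lemma~\ref{lem:local}
gives (iii).

\emph{Step 2: choice of scale.} The $T+1$ intervals
$(\Lambda^t\epsilon,\Lambda^{t+1}\epsilon]$, for $t=0,\dots,T$, are
disjoint. One of them contains none of the $T$ numbers $\Gamma_\tau(b)$.
Let $\theta$ be its left endpoint. Then
$\epsilon\le\theta\le\Lambda^T\epsilon\le\theta_0$, and every triple
satisfies
\begin{equation}
 \label{eq:gap}
 \Gamma_\tau(b)\le\Lambda\theta\quad\Longrightarrow\quad
 \Gamma_\tau(b)\le\theta .
\end{equation}

\emph{Step 3: a concave barrier.} Give each node the weight
$w_i=W-\|b_i\|^2\in[1,W]$. Let $\tau=(i,j,h)$ satisfy
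$\Gamma_\tau(b)\le\theta$, and write $\alpha=\alpha_\tau$. Expanding the
squares gives
\begin{align*}
 w_i-\alpha w_j-(1-\alpha)w_h
 ={}&\alpha\|b_j-b_i\|^2+(1-\alpha)\|b_h-b_i\|^2\\
 &+2b_i^\top\bigl(\alpha b_j+(1-\alpha)b_h-b_i\bigr).
\end{align*}
Since $\alpha\ge\dmin/(2\dmax)$ and
$\|b_j-b_i\|\ge d_{ij}-\theta\ge\dmin/2$, the first term is at least
$2\kappa$. The last term is at least $-2M\theta\ge-\kappa$. Hence
\begin{equation}
 \label{eq:barrier}
 \alpha w_j+(1-\alpha)w_h\le w_i-\kappa .
\end{equation}

\emph{Step 4: the maximum principle.} We prove by induction on $l\ge k$
that
\begin{equation}
 \label{eq:claim}
 \|u_i(l)\|\le H\theta w_i\qquad\text{for every node } i .
\end{equation}
This is clear for $l=k$. Let $l>k$ and assume it at times
$k,\dots,l-1$. If $i$ is not loose, \eqref{eq:claim} follows from (a).
If $i$ is loose and takes no long step between times $k$ and $l$, it
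follows from (i).

Otherwise, let the last such step of $i$ go from $x(m)$ to $x(m+1)$,
where $k\le m<l$. Let $\tau=(i,j,h)$ be given by (iii), and write
$\alpha=\alpha_\tau$. By~\eqref{eq:lip} and the induction hypothesis,
\[
 \Gamma_\tau(b)\le\Gamma_\tau(x(m))+4H\theta W\le\Lambda\theta .
\]
So $\Gamma_\tau(b)\le\theta$ by~\eqref{eq:gap}, and~\eqref{eq:barrier}
applies. Moreover,
\[
 \|u_i(m)-\alpha u_j(m)-(1-\alpha)u_h(m)\|
 \le\Gamma_\tau(x(m))+\Gamma_\tau(b)\le A\epsilon+\theta .
\]
The induction hypothesis for $j$ and $h$ now gives
$\|u_i(m)\|\le H\theta(w_i-\kappa)+A\epsilon+\theta$. Between times $m$
and $l$, sensor $i$ takes one long step and otherwise only short steps.
By (i) and (ii),
\[
 \|u_i(l)\|\le H\theta(w_i-\kappa)+3A\epsilon+\theta
 \le H\theta w_i+(4A-H\kappa)\theta\le H\theta w_i .
\]
This proves~\eqref{eq:claim}. Consequently
$\|x(l)-x(k)\|\le\sqrt n\,HW\Lambda^T\epsilon$.
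\end{proof}

\section{Proofs of the results in Section~\ref{sec:theory}}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With the notation of Lemmas~\ref{lem:res} and~\ref{lem:tail}, put
\[
 \epsilon_k=2U_k+KR_k+(C_0R_k)^{1/2}.
\]
Lemma~\ref{lem:tail} and Jensen's inequality give
$\expect\epsilon_k\le Ck^{-\beta/2}$. The sequence $\epsilon_k$ is
nonincreasing, so almost surely it is finite and tends to zero.

We check the hypotheses of Lemma~\ref{lem:stab} with
$\epsilon=\epsilon_k$. From time $k$ on, a pinned node stays within
$U_k$ of its position in the minimizers, and hence within $2U_k$ of
$x_i(k)$. If sensor $i$ has a zero range $d_{ij}$, then $\phi_i^x$
contains the term $\frac12\|y-x_j\|^2$ and is strongly convex with
modulus $1$. Thus $\delta_i(x)\le\|\nabla_i\hat f(x)\|$, and
by~\eqref{A2} the sensor travels at most $KR_k$ after time $k$. This
proves (a). By Lemma~\ref{lem:res}, the sum in (b) is at most
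$C_0R_k\le\epsilon_k^2$.

Therefore $\sup_{l\ge k}\|x(l)-x(k)\|\le C_1\epsilon_k$, and the
iterates almost surely form a Cauchy sequence. Their limit $x^\infty$
lies in $\Xs$ because $U_k\to0$. Finally,
$\sup_{l\ge k}\|x(l)-x^\infty\|\le2C_1\epsilon_k$, which
gives~\eqref{eq:rate} with $\gamma=\beta/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Suppose that no edge is critical. Let $\mathcal T$ be the set of edges
whose residual on $\Xs$ is positive. Every other edge has $\|z_e\|\le
d_e$ on $\Xs$, with strict inequality somewhere. Averaging gives
$\bar x\in\Xs$ and $s>0$ with $\|z_e(\bar x)\|\le d_e-s$ for all
$e\notin\mathcal T$.

Write $\bar z_e=z_e(\bar x)$ and $\psi_e(z)=\frac12(\|z\|-d_e)_+^2$.
Since $\nabla\hat f(\bar x)=0$,
\[
 G(x)=\sum_{e\in\mathcal T}\bigl[\psi_e(z_e(x))-\psi_e(\bar z_e)
 -\nabla\psi_e(\bar z_e)^\top(z_e(x)-\bar z_e)\bigr]
 +\frac12\sum_{e\notin\mathcal T}\rho_e(x)^2 .
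\]
For $e\in\mathcal T$, the Hessian of $\psi_e$ at $\bar z_e$ has radial
eigenvalue $1$ and tangential eigenvalue $1-d_e/\|\bar z_e\|>0$. Each
bracket is therefore at least a positive multiple of
$\|z_e(x)-\bar z_e\|^2$ near $\bar z_e$. By convexity, the same holds on
all of $\mathcal S$ with a smaller multiple.

Let $x\in\mathcal S$, and let $x'$ be its projection onto the affine
space defined by $z_e=\bar z_e$ for $e\in\mathcal T$. Then
$\|x-x'\|\le C\sqrt{G(x)}$. Hence there is $\omega\in[0,C\sqrt{G(x)}]$
with $\|z_e(x')\|\le d_e+\omega$ for all $e\notin\mathcal T$. For
$t=\omega/(s+\omega)$, the point $(1-t)x'+t\bar x$ has the same
residuals as $\bar x$, so it is a minimizer. It follows that
\[
 \dist(x)\le\|x-x'\|+t\|x-\bar x\|\le C\sqrt{G(x)} .
\]
Convexity now gives $G\le C\|\nabla\hat f\|^2$ on $\mathcal S$.
By~\eqref{eq:descent}, $E_k$ and $\expect g_k^2$ decay geometrically,
and so do $\expect U_k$ and $\expect\sqrt{g_k}$.

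The numbers $g_l$ are uniformly bounded. A step of a loose sensor from
$x(l)$ therefore has length at most $C\sqrt{g_l}$, by
Lemma~\ref{lem:res} and the first part of Lemma~\ref{lem:local}. The
same bound holds for a sensor with a zero range, by strong convexity.
Thus
\[
 \sup_{l\ge k}\|x(l)-x(k)\|\le C\Bigl(U_k+\sum_{l\ge k}\sqrt{g_l}\Bigr).
\]
The right side is nonincreasing in $k$ and its expectation decays
geometrically. We conclude as in the proof of Theorem~\ref{th:main}.

For the last claim, fix an edge $e$ and all ranges except $d_e$. Suppose
that $e$ is critical for two values $d<d'$ of $d_e$, and let $x$ be a
minimizer for the value $d$. Since $\|z_e(x)\|=d$, the edge contributes
nothing to the gradient at $x$ for either value. So $x$ is also a
minimizer for $d'$, although $\|z_e(x)\|<d'$, a contradiction. The range
vectors for which $e$ is critical form a semialgebraic, hence
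measurable, set. It meets every line parallel to the $d_e$ axis at most
once, so it is null by Fubini's theorem. A union over the finitely many
edges completes the proof.
\end{proof}

\end{document}
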